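# Bandits with Interrupts: Regret Is Governed by Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit problem in which each of $K$ task types has an unknown completion time and reward, and a running task can be abandoned at any of $L$ interrupt times. Cayci, Eryilmaz and Srikant bounded the regret over a horizon $\tau$ by $O(K\log\tau+KL)$. Their bound needs known moments of the completion times. Its coefficient grows polynomially as the shortest interrupt time decreases, and is infinite when a suboptimal arm has two best interrupt times. We propose an algorithm, `Scale-BwI`, that removes these restrictions and the $KL$ term. It needs only finite mean completion times, about which it knows nothing. In its finite-time bound, $L$ is replaced by the number of dyadic time scales that the interrupt times occupy below the upper quartile of the completion time. Lower bounds show that each term of the new coefficient is needed. For memoryless tasks with relative gap $\varepsilon$ and a uniform grid of interrupt times, the optimal coefficient of $\log\tau$ is $\Theta(K\log(L)/\varepsilon)$, where the best earlier bound gives order $KL/\varepsilon$.

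**Keywords:** multi-armed bandits; restarts; renewal theory; censored feedback; heavy tails

## 1 INTRODUCTION

A server with a limited time budget can often gain by abandoning a slow task and starting another. When the task statistics are unknown, it must learn which tasks to run and how long to wait for them. The bandits with interrupts (BwI) model of Cayci, Eryilmaz and Srikant [5] formalizes this problem.

In this paper, we ask how the regret depends on the set of interrupt times and on the tails of the completion times. There are two difficulties.

1. A long wait reveals what every shorter wait would have produced. However, a short interrupt time rarely yields a completion, so it needs many samples, and collecting them through long waits is expensive.
2. Without a moment bound, a mean completion time has no finite upper confidence bound. The usual two-sided comparison of reward rates is then unavailable.

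We resolve the first by sharing samples only within suitable blocks of interrupt times. For the second, we show that an accurate upper bound is available whenever interrupting saves an appreciable fraction of the time.

### 1.1 Related Work

The main theorem of [5, Theorem 6.1] assumes a known bound $u$ on the centered $(1+\gamma)$-moments of times and rewards. It also assumes a known upper bound $R_{max}$ on mean rewards, and a known lower bound $\mu_{min}$ on the mean duration under the shortest interrupt time. Arm $k$ contributes a term of order

$$(24u)^{1/\gamma}\Big(\frac{1+R_{max}/\mu_{min}}{\mu_{min}}\Big)^{1+1/\gamma}\Big[(d^{(k)}_{min})^{-1/\gamma}+(d^{(k)})^{-1/\gamma}\Big]\log\frac{\tau}{\mu_{min}}+\frac{L}{(d^{(k)}_{min})^{1/\gamma}}+L. \tag{1}$$

Here $d^{(k)}$ is the gap of the arm in reward rate, and $d^{(k)}_{min}$ is the gap between its two best interrupt times.

The closest later work is [7], by the same authors. It removes prior knowledge of moments, and allows reset costs and rewards in $[0,1]$ that depend on the completion time. It assumes four finite moments and retains the $O(KL)$ term. Its coefficient for an arm is the smaller of a sum over all $L$ interrupt times and an expression involving the largest gap divided by squared gaps. Both grow with the reciprocal of the completion probability at the shortest interrupt time. Budgeted bandits without interrupts are treated in [6], with cost moments of order greater than two.

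For pulls of unit duration, exact asymptotic constants are known in many structured and nonparametric models [8, 13]. These results do not give finite-time bounds that are uniform in the number of interrupt times.

We use several existing ideas.

- Doubling time scales, and their logarithmic price, come from the restart strategy of Luby, Sinclair and Zuckerman [12].
- Playing the most informative surviving action is the method of Zhao and Chen [14] for one-sided feedback.
- That only the favorable tail needs prior control appears in Honda and Takemura [10]. Do and Nguyen [9] use it to obtain logarithmic regret in classical bandits under a first moment.
- Our estimators use empirical Bernstein bounds [2] and the median of means [4].

### 1.2 Contributions

- We prove a finite-time regret bound with no $KL$ term and no dependence on $d^{(k)}_{min}$ for suboptimal arms. The cost of short interrupt times is logarithmic in their range. Completion times need only finite means (Theorem 6.1).
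- We show that the heavy-tail exponent of the completion time need only be paid on the gap of the action that never interrupts (Corollary 6.2).
- We prove lower bounds for the time-scale, tail and reward terms of the coefficient (Theorem 6.3).
- We give a version for bounded rewards that depend on the completion time (Proposition 6.4).

### 1.3 Notation

We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, and $\mathbb I$ for an indicator. A dyadic interval is $[2^j,2^{j+1})$ with $j\in\mathbb Z$. The letter $c$ denotes a universal constant that may change between occurrences. We omit the arm index when the arm is fixed.

## 2 PROBLEM FORMULATION

There are $K$ independent arms and a set $\mathcal B=\{b_1<\dots<b_L\}\subset(0,\infty]$ with $L\ge2$. Arm $k$ generates iid pairs $(X^{(k)},R^{(k)})\in(0,\infty]\times[0,\infty)$. An action $a=(k,b)$ starts a fresh task, takes time $U_a=X^{(k)}\wedge b$, and earns $R^{(k)}\mathbb I\{X^{(k)}\le b\}$. The controller sees the pair if the task completes. Otherwise it sees only that the task was interrupted.

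**Assumption 1.** For every arm, $X^{(k)}$ and $R^{(k)}$ are independent and $\mathbb E[X^{(k)}\wedge b_L]<\infty$. For known $R_{max},u>0$ and $\gamma\in(0,1]$,

$$m_k=\mathbb E R^{(k)}\le R_{max},\qquad \mathbb E|R^{(k)}-m_k|^{1+\gamma}\le u.$$

The independence and reward conditions are those of [5], where $b_L=\infty$. If $b_L<\infty$, the completion times are unrestricted.

Define

$$F_k(b)=\mathbb P(X^{(k)}\le b),\qquad \mu_k(b)=\mathbb E[X^{(k)}\wedge b],\qquad \theta_k(b)=F_k(b)/\mu_k(b).$$

We call $\theta_k(b)$ the throughput. Action $a=(k,b)$ has mean duration $\mu_a=\mu_k(b)$ and reward rate $r_a=m_k\theta_k(b)$. We assume $r^*=\max_a r_a>0$. The relative gap and the loss per pull are

$$\varepsilon_a=1-r_a/r^*,\qquad \Delta_a=\varepsilon_a r^*\mu_a.$$

Let $\varepsilon_k$ be the smallest positive relative gap on arm $k$, with $\min\emptyset=\infty$, and let $\varepsilon_{min}=\min_k\varepsilon_k$. For a suboptimal arm, $\varepsilon_k=d^{(k)}/r^*$.

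An admissible policy chooses each action from past feedback and $\tau$. Let $S_n$ be the total duration of the first $n$ pulls, and let $N=\min\{n:S_n>\tau\}$. Let $N_a$ count the pulls of $a$ among the first $N$. The reward $Rew_\pi(\tau)$ is the sum of the first $N-1$ rewards.

*Definition 2.1 (Regret).* The regret and the gap regret of $\pi$ are

$$\overline{Reg}_\pi(\tau)=\sup_{\pi'}\mathbb E[Rew_{\pi'}(\tau)]-\mathbb E[Rew_\pi(\tau)],\qquad G_\pi(\tau)=\sum_a\Delta_a\,\mathbb E N_a.$$

The supremum is over admissible policies, which may depend on the true distributions.

The event $\{n\le N\}$ and the $n$-th action are determined before the $n$-th outcome. Hence, in the expectation of a nonnegative sum over $n\le N$, each term may be replaced by its conditional mean. We call this Wald's identity. Applied to the durations truncated at 1, it gives

$$\mathbb E N\le(\tau+1)/\mu_0,\qquad \mu_0=\min_k\mu_k(b_1\wedge1). \tag{2}$$

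Two quantities describe the completion times in our bounds.

*Definition 2.2 (Number of Time Scales).* $H_k$ is the number of dyadic intervals that contain some $b\in\mathcal B$ with $F_k(b)\le3/4$.

Every such $b$ satisfies $b\le4\mu_k(b)$. Therefore

$$H_k\le\min\big\{L,\ 4+(\log_2(\mu_k(b_L)/b_1))^+\big\}.$$

*Definition 2.3 (Tail Scale).* For $0<b\le b_L$, let $D_b$ have distribution function $s\mapsto\mu(s\wedge b)/\mu(b)$. This is the stationary residual life of $X\wedge b$. For $x\in(0,1)$, the tail scale $h_b(x)$ is the positive solution of

$$\mathbb E[D_b\wedge h]=xh.$$

The solution is unique, since $\mathbb E[D_b\wedge h]/h$ decreases strictly and continuously from 1 to 0. We write $h_{k,b}$ or $h_a$ to display the arm.

**Lemma 2.4 (Properties of the Tail Scale).** *Let $Z=X\wedge b$ and $h=h_b(x)$.*

*(a) $\mathbb E[Z\wedge h]\ge(1-x)\mu(b)$, and $\frac12\mathbb E(Z\wedge h)^2\le xh\mu(b)\le\mathbb E[Z(Z\wedge h)]$.*

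*(b) $h_b(x)/\mu(b)$ is nondecreasing in $b$.*

*(c) $xh_b(x)$ is nonincreasing in $x$, and is at least $\mu(b)/2$ for $x\le1/2$.*

*(d) $h_b(x)\le\big(\mathbb E Z^{1+p}/(x\mu(b))\big)^{1/p}$ for $p\in(0,1]$. In particular, $h_b(x)\le b/x$.*

*Proof.* (a) We have $\mathbb E[Z\wedge h]=\mu(b)\mathbb P(D_b\le h)$ and $\mathbb P(D_b>h)\le x$. The other two inequalities follow from $xh\mu(b)=\mathbb E\int_0^Z(s\wedge h)\,ds$.

(b) Let $t\le b$ and $q=\mu(t)/\mu(b)$. Concavity gives $\mu(qs)\ge q\mu(s)$, so $\mathbb P(D_t\le qs)\ge\mathbb P(D_b\le s)$. Thus $\mathbb E[D_t\wedge qh]\le xqh$, and $h_t(x)\le qh$.

(c) The first claim follows from $xh_b(x)=\mathbb E[D_b\wedge h_b(x)]$. The density of $D_b$ is at most $1/\mu(b)$, so $\mathbb E[D_b\wedge\mu(b)]\ge\mu(b)/2$. For $x\le1/2$ this gives $h\ge\mu(b)$, and then $xh\ge\mu(b)/2$.

(d) Use $x\le\mathbb E(D_b/h)^p$ and $\mathbb E D_b^p=\mathbb E Z^{1+p}/((1+p)\mu(b))$. □

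## 3 NOTABLE EXAMPLES

**(1) Memoryless Tasks on a Fine Grid.** Let $\mathcal B=\{1/L,\dots,(L-1)/L,\infty\}$ and $K\ge2$. Arm 1 has $X=R=1$. The other arms have $X\sim Exp(1)$ and $R=1-\varepsilon$, where $0<\varepsilon\le1/32$. Take $R_{max}=u=\gamma=1$.

All interrupt times of an exponential arm tie, so (1) is infinite. The reward at interrupt time $1/L$ has squared coefficient of variation of order $L$. The bound of [7] therefore has a coefficient of order at least $KL/\varepsilon$. In contrast, $H_k=\Theta(\log L)$.

**(2) Power-Law Tasks.** If $X$ is Pareto with index $1+p\in(1,2)$, then $h_\infty(x)=\Theta(x^{-1/p})$ as $x\to0$. For each finite $b$, $h_b(x)=O(1/x)$. The tail scale remains finite for a law with a finite mean and no higher moment, which neither [5] nor [7] covers.

## 4 OPTIMAL POLICY WITH KNOWN STATISTICS

It is customary to bound the optimal reward by $r^*\tau+O(1)$, as in [5, (45)]. This fails when the optimal action has a duration of infinite variance. The expected overshoot $\mathbb E S_N-\tau$ of the static policy is then unbounded, and by Wald's identity so is its reward in excess of $r^*\tau$. The following comparison needs only finite means.

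**Proposition 4.1 (Regret and Gap Regret).** *Suppose the optimal action $a^*$ is unique. For $\eta\in(0,1]$, let*

$$h=\max\Big\{h_{a^*}(\eta\varepsilon_{min}/7),\ \max_{a\ne a^*}h_a(\eta\varepsilon_a/7)\Big\}.$$

*For every admissible $\pi$ and every $\tau>0$,*

$$|\overline{Reg}_\pi(\tau)-G_\pi(\tau)|\le\eta\,G_\pi(\tau)+4r^*h+R_{max}.$$

*Proof.* See Appendix A, where a smoothed renewal function replaces $r^*\tau$. □

In particular, always playing $a^*$ has bounded regret.

## 5 ALGORITHM DESIGN

We first construct confidence bounds that hold for all interrupt times at once. We then determine when they are accurate, and finally define the algorithm.

### 5.1 Concentration Inequalities

For $n$ iid observations, write $P_nf$ and $Pf$ for the empirical and true means of $f$. Given an integer $\ell\ge1$, put

$$\alpha=4\ell/n,\qquad w(f)=\sqrt{\alpha P_nf^2}+3\alpha.$$

**Lemma 5.1 (Monotone Families).** *Let $(f_t)$ be $[0,1]$-valued functions that are pointwise nondecreasing in $t$, or pointwise nonincreasing in $t$. With probability at least $1-4(n+1)e^{-\ell}$, every $f$ in the family satisfies*

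$$|P_nf-Pf|\le w(f)\le\sqrt{\alpha Pf^2}+4\alpha. \tag{3}$$

*Proof.* Group the functions by the value of $\lfloor nPf\rfloor$. Let $f^-$ and $f^+$ be the pointwise infimum and supremum of a group. Monotone convergence gives $P(f^+-f^-)\le1/n$. Hence $P(f^\pm)^2\le Pf^2+2/n$ for every $f$ in the group.

By Bernstein's inequality, a one-sided deviation of a $[0,1]$-valued function $g$ exceeds $\sqrt{2\ell Pg^2/n}+2\ell/(3n)$ with probability at most $e^{-\ell}$. Apply this to the upper deviation of each $f^+$ and the lower deviation of each $f^-$. Outside an event of probability $2(n+1)e^{-\ell}$, every $f$ satisfies

$$|P_nf-Pf|\le\sqrt{2\ell Pf^2/n}+\frac{2\sqrt\ell+2\ell/3+1}{n}\le\sqrt{\alpha Pf^2}+\alpha.$$

The same argument for $(f_t^2)$, with $Pf^4\le Pf^2$, gives $|P_nf^2-Pf^2|\le\sqrt{\alpha Pf^2}+\alpha$. This implies

$$\sqrt{Pf^2}-2\sqrt\alpha\le\sqrt{P_nf^2}\le\sqrt{Pf^2}+\sqrt\alpha,$$

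and (3) follows. □

*Definition 5.2 (Throughput Bounds).* Use the monotone families $e_t=\mathbb I\{X\le t\}$ and $f_s=(X\wedge s)/s$, where $0<s<\infty$. Define

$$\underline\mu(t)=\sup_{s\le t}\ s\,(P_nf_s-w(f_s))^+,\qquad \overline\mu(t)=t\,(P_nf_t+w(f_t)),$$

$$\overline\theta(t)=\frac{P_ne_t+w(e_t)}{\underline\mu(t)},\qquad \underline\theta(t)=\frac{(P_ne_t-w(e_t))^+}{\overline\mu(t)}.$$

Division by zero gives $\infty$. The bounds $\overline\mu$ and $\underline\theta$ are needed only for finite $t$. Under (3), $\underline\theta\le\theta\le\overline\theta$.

For rewards we use the median of means. Given $s$ rewards, form $8\ell$ groups of size $j=\lfloor s/(8\ell)\rfloor$. Let $\overline m=R_{max}$ if $j=0$. Otherwise let

$$\overline m=R_{max}\wedge(\text{median of the group means}+\rho_j),\qquad \rho_j=(8uj^{-\gamma})^{1/(1+\gamma)}.$$

**Lemma 5.3 (Reward Bound; cf. [4]).** *If $j\ge1$, then with probability at least $1-e^{-\ell}$,*

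$$m\le\overline m\le m+2\rho_j. \tag{4}$$

*Proof.* The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centered $\xi_i$ and $1\le p\le2$. By Markov's inequality, a group mean therefore errs by more than $\rho_j$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups do so with probability at most $e^{-\ell}$. □

### 5.2 Information Structure

As observed in [5], a pull with interrupt time $b$ determines the outcome at every $t\le b$. The bounds at $t$ can thus be computed from pulls whose interrupt times are at least $t$.

The next result is the key to working without a moment bound. The samples that make the lower bound at $b$ accurate also make the upper bound accurate at every $t$ that saves appreciable time. A time $t$ that saves little cannot be much better than $b$.

**Proposition 5.4 (Accuracy of the Time Estimates).** *Suppose (3) holds for $(f_s)$, $x\le1/90$, and $\alpha\le x\mu(b)/h_b(x)$. For every $0<t\le b$:*

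*(a) $\underline\mu(t)\ge(1-12x)\mu(t)$.*

*(b) If $\mu(t)\le(1-2x)\mu(b)$, then $\overline\mu(t)\le(1+12x)\mu(t)$.*

*Proof.* Lemma 2.4(b) gives $\alpha\le x\mu(t)/h_t(x)$ for all $t\le b$. For $s\le t\wedge h_t(x)$, (3) and Lemma 2.4(a) then give

$$2s\,w(f_s)\le2\sqrt{\alpha\,\mathbb E(X\wedge s)^2}+8\alpha s\le(2\sqrt2+8)x\mu(t)\le11x\mu(t). \tag{5}$$

For (a), take $s=t\wedge h_t(x)$, for which $\mu(s)\ge(1-x)\mu(t)$.

For (b), choose $t'\in(t,b]$ with $\mu(t)=(1-2x)\mu(t')$, using continuity. Then $t\le h_{t'}(x)$, since otherwise Lemma 2.4(a) would give $\mu(t)\ge(1-x)\mu(t')$. Apply (5) at $t'$ with $s=t$. It gives $\overline\mu(t)\le\mu(t)+11x\mu(t')\le(1+12x)\mu(t)$. □

### 5.3 Scale-BwI Algorithm

**Design strategy:** Short interrupt times are grouped by dyadic scale, and all long ones form a single block. Optimism selects the block. Within it, the longest surviving interrupt time is played. All blocks of an arm share one reward estimate, so reward noise does not affect comparisons between them.

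*Definition 5.5 (`Scale-BwI`).* The inputs are $\mathcal B$, $\tau\ge2$, $R_{max}$, $u$ and $\gamma$. The following steps run until time expires.

1. **Pilot.** Play each $(k,b_L)$ exactly $\lceil8\log(K\tau)\rceil$ times. Let $\hat F_k$ be the empirical completion probabilities.
2. **Blocks.** The *long block* of arm $k$ is $\{b\in\mathcal B:\hat F_k(b)\ge1/2\}$. Split the remaining interrupt times by dyadic interval into *short blocks*. Discard empty blocks and the pilot data. Let $W$ be the total number of blocks, and put $\ell_n=\lceil\log(W\tau(n+1)^3)\rceil$.
3. **Initialization.** Give each block $\beta$ the interrupt time $B_\beta=\max\beta$ and the index $\Theta_\beta=\infty$. Set $\overline m_k=R_{max}$.
4. **Repeat:**
   - Choose an arm $k$ and one of its blocks $\beta$ maximizing $\overline m_k\Theta_\beta$. Play $(k,B_\beta)$.
   - From the $n$ pulls of this block, compute the throughput bounds for $t\le B_\beta$, with $\ell=\ell_n$.
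   - Replace $B_\beta$ by the largest $b\in\beta$ with $b\le B_\beta$ such that $\overline\theta(b)\ge\underline\theta(t)$ for all $t\in\beta$ with $t<b$.
   - Set $\Theta_\beta=\max\{\overline\theta(t):t\in\beta,\ t\le B_\beta\}$.
   - If the task completed, update $\overline m_k$ from all $s$ rewards of arm $k$, with $\ell=\ell_s$.

The smallest element of a block always passes the test. Since $B_\beta$ never increases, every statistic used is observable.

## 6 PERFORMANCE ANALYSIS

### 6.1 Regret Upper Bound for Scale-BwI

For $i\ge1$, say that an action has *class* $i$ if $2^{-i}<\varepsilon_a\le2^{1-i}$. Put $x_i=2^{-i}/90$. Let $t_{k,i}$ be the longest interrupt time of class $i$ on arm $k$. Summing over the classes that occur on that arm, define

$$\Psi_k=r^*\sum_i h_{k,t_{k,i}}(x_i).$$

For a suboptimal arm, the increase in mean reward that would make it optimal is

$$g_k=\frac{r^*}{\max_{b\in\mathcal B}\theta_k(b)}-m_k=\min_{b\in\mathcal B}\frac{\Delta_{(k,b)}}{F_k(b)}.$$

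It satisfies $g_k\ge m_k\varepsilon_k$ and $g_k\ge\mu_k(b_1)d^{(k)}$.

**Theorem 6.1 (Regret Upper Bound for `Scale-BwI`).** *Suppose Assumption 1 holds and the optimal action $a^*=(k^*,b^*)$ is unique. Let $H=K+\sum_kH_k$ and $h_*=h_{a^*}(\varepsilon_{min}/7)$. For all $\tau\ge2$, `Scale-BwI` satisfies*

$$\overline{Reg}(\tau)\le c\,\Gamma\log\frac{H\tau}{\mu_0}+c\,(R_{max}+r^*+r^*h_*),$$

*where $c$ is universal and*

$$\Gamma=\sum_{k=1}^K\Big[\frac{H_kR_{max}}{\varepsilon_k}+\Psi_k\Big]+\sum_{k\text{ suboptimal}}\Big[R_{max}+\Big(\frac{32u}{g_k}\Big)^{1/\gamma}\Big].$$

*Without uniqueness, the gap regret is still $O(\log\tau)$.*

*Proof.* The complete proof is in Appendix B. It has two main steps.

*Step 1. Pulls with few samples.* Each block and class has a sample threshold. A pull informs every surviving action of its block, so the threshold is paid once per block. This gives the first sum in $\Gamma$.

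*Step 2. Pulls with many samples.* Beyond the threshold, Proposition 5.4 shows that the throughput played is close to the block's index. A suboptimal pull then requires an overestimated mean reward, and cannot occur on the optimal arm. This gives the second sum.

Proposition 4.1 converts the gap regret into regret. □

**Corollary 6.2 (Effect of the Tails).** *Always $\Psi_k\le2r^*h_{k,b_L}(\varepsilon_k/180)$. Suppose $b_L=\infty$ and $v_k=\mathbb E(X^{(k)})^{1+p}/\mathbb E X^{(k)}<\infty$ for some $p\in(0,1]$. Then*

$$\Psi_k\le r^*\min\Big\{2\Big(\frac{180v_k}{\varepsilon_k}\Big)^{1/p},\ \ \frac{360\,b_{L-1}}{\varepsilon_k}+\Big(\frac{180v_k}{\varepsilon_{(k,\infty)}}\Big)^{1/p}\Big\}.$$

*The last summand is omitted if $(k,\infty)$ is optimal.*

*Proof.* By Lemma 2.4(b), $h_{t_{k,i}}\le h_{b_L}$. By Lemma 2.4(c), $h_{b_L}(x_i)\le h_{b_L}(x_{i+1})/2$. Every class that occurs has $x_i\ge\varepsilon_k/180$. Summing the geometric series proves the first claim, and Lemma 2.4(d) gives the first entry of the minimum.

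For the second entry, apply Lemma 2.4(d) with exponent $p$ to the class containing $\infty$. For the other classes, use $h_{t_{k,i}}(x_i)\le b_{L-1}/x_i$ and $\sum_i1/x_i\le360/\varepsilon_k$. □

*Remark 1.* Under the assumptions of [5], we may take $p=\gamma$. A suboptimal arm then costs $O((d^{(k)})^{-1/\gamma}\log\tau)$, with no dependence on $d^{(k)}_{min}$ and no additive $L$. The algorithm knows neither $p$ nor $v_k$.

*Remark 2.* If $\tau$ is unknown, run fresh copies with horizons $2^{2^j}$, $j\ge0$. The logarithms of the horizons used sum to at most $4\log\tau$. Summing the gap regret bound (9) below therefore multiplies the coefficient of $\log\tau$ by at most four, and the remaining terms by $O(\log\log\tau)$.

### 6.2 Regret Lower Bound for Admissible Policies

In analogy with [5, (37)], call a policy *uniformly good* if $G_\pi(\tau)=o(\tau^\delta)$ for every $\delta>0$ on every instance satisfying Assumption 1. `Scale-BwI` is uniformly good. Define

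$$C_k=\liminf_{\tau\to\infty}\frac{1}{\log\tau}\sum_{b\in\mathcal B}\Delta_{(k,b)}\mathbb E N_{(k,b)}.$$

**Theorem 6.3 (Regret Lower Bounds).** *Fix any $\mathcal B$, a uniformly good policy, and an instance with a unique optimal action. Then*

$$\liminf_{\tau\to\infty}\overline{Reg}_\pi(\tau)/\log\tau\ge\sum_kC_k.$$

*Parts (a)–(c) hold for every suboptimal arm $k$.*

*(a) If $X^{(k)}$ is exponential and $\varepsilon_k\le1/32$, then $C_k\ge H_km_k/(1024\,\varepsilon_k)$.*

*(b) Suppose $\varepsilon_k<1/5$. Let $b^\circ$ maximize $\theta_k$ on $\mathcal B$, and put $h=h_{k,b^\circ}(5\varepsilon_k)$. If $5\varepsilon_kh\ge2\mu_k(b^\circ)$, then $C_k\ge r^*h/10$.*

*(c) Put $M=(u/(6g_k))^{1/\gamma}$. Suppose $g_k\le m_k\wedge(M/6)$ and $m_k+2g_k\le R_{max}$. If $R^{(k)}=m_k-g_k+M\cdot\mathrm{Bernoulli}(g_k/M)$, then $C_k\ge M/3$.*

*(d) If $b^*<b_L$, then $C_{k^*}>0$.*

*Proof.* See Appendix C. □

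### 6.3 Discussion

In Example 1, Lemma 2.4(d) gives $\Psi_k\le c/\varepsilon$ for every arm, and $g_k=\varepsilon$ for the suboptimal arms. Theorems 6.1 and 6.3(a) thus determine the optimal coefficient of $\log\tau$ up to universal constants:

$$\Theta\big(K\log(L)/\varepsilon\big).$$

With the same arms and $\mathcal B=\{2^{-(L-1)},\dots,2^{-1},\infty\}$, the same theorems give $\Theta(KL/\varepsilon)$. The two sets have equal size and differ in their number of time scales.

The condition in Theorem 6.3(b) holds for all small gaps if $X\wedge b^\circ$ has infinite variance. For a Pareto arm whose best available action never interrupts, the order $\varepsilon_k^{-1/p}$ of $\Psi_k$ is therefore unavoidable. Part (c) matches the reward term up to a factor depending only on $\gamma$. Part (d) shows that the optimal arm must appear in $\Gamma$. It appears in the proof of [5, Theorem 6.1], although the statement there omits it.

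These lower bounds establish tightness on the families stated. We do not claim that $\Gamma$ is optimal on every instance.

The method also covers the dependent rewards of [7] when there are no reset costs.

**Proposition 6.4 (Dependent Rewards).** *Let $R^{(k)}\in[0,1]$ depend arbitrarily on $X^{(k)}$, with $\mu_k(b_L)<\infty$. Redefine $e_t=R\,\mathbb I\{X\le t\}$ and $F_k(t)=\mathbb E e_t$, and set $m_k=\overline m_k=R_{max}=1$. Omit the pilot. Split all of $\mathcal B$ by dyadic interval, with $\infty$ in its own block, and let $J$ be the number of blocks per arm. If the optimal action is unique, the bound of Theorem 6.1 holds with*

$$H=KJ,\qquad\Gamma=J\sum_k(1/\varepsilon_k+\Psi_k).$$

*Proof.* See the end of Appendix B. □

## 7 CONCLUSIONS

We gave a finite-time regret bound for bandits with interrupts under a first moment on the completion times. Its coefficient separates the costs of short time scales, completion-time tails and reward estimation, and each cost is necessary. On a uniform grid with memoryless tasks, the dependence on the number of interrupt times falls from linear to logarithmic, which is optimal. Reset costs and exact constants are not treated here.

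## A PROOF OF PROPOSITION 4.1

Let $Z=U_{a^*}$ and $\mu=\mathbb E Z$, and let $D$ be the stationary residual life of $Z$. Let

$$M(t)=\sum_{n\ge0}\mathbb P(Z_1+\dots+Z_n\le t)$$

be the renewal function, which vanishes for $t<0$. We use three standard facts [1, Chapter V]:

- $M(t)-\mathbb E M(t-Z)=1$ for $t\ge0$.
- $\mathbb E M(t-D)=t/\mu$ for $t\ge0$.
- $M(t+s)-M(t)\le M(s)$ for all $t$ and all $s\ge0$.

**(1) Increments of the renewal function.** Put $x=\eta\varepsilon_{min}/7$, so that $\mathbb E[D\wedge h]\le xh$. Let $\kappa$ be the median of $D$. Since $x<1/2$, we have $\kappa\le h$, and hence $\kappa\le2xh$. Also $\mathbb E[Z\wedge\kappa]=\mu/2$. Wald's identity for the increments $Z\wedge\kappa$ gives $\mu M(s)\le2(s+\kappa)$. Consequently,

$$\mu\,\mathbb E M(D\wedge h)\le6xh.$$

Let $f(t)=\mu(M(t+h)-M(t))/h$. For $t\ge0$ we have $\mathbb E f(t-D)=1$. Shifting a window of length $h$ by $D$ removes one interval of length $D\wedge h$ and adds another. Thus $|f(t)-f(t-D)|\le\mu M(D\wedge h)/h$, and $f(t)\ge1-6x$ for $t\ge0$.

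Moreover,

$$\mu M(h)=h+\mu\,\mathbb E[M(h)-M(h-D)]\le(1+6x)h.$$

Hence $0\le f\le1+6x$ everywhere.

**(2) A potential.** Define

$$\phi(t)=\frac\mu h\int_{t+h}^{t+2h}M(s)\,ds.$$

Its derivative is $f(t+h)$ almost everywhere. Since $\phi(-2h)=0$, we have $0\le\phi\le4h$ on $(-\infty,0]$.

Let $t\ge0$. The renewal equation gives $\phi(t)-\mathbb E\phi(t-Z)=\mu$. For $a\ne a^*$, the bounds on $f$ give

$$(1-6x)\,\mathbb E[U_a\wedge h]\le\phi(t)-\mathbb E\phi(t-U_a)\le(1+6x)\mu_a.$$

By Lemma 2.4(a), $\mathbb E[U_a\wedge h]\ge(1-\eta\varepsilon_a/7)\mu_a$. Therefore every action satisfies

$$r^*\big|\phi(t)-\mathbb E\phi(t-U_a)-\mu_a\big|\le\eta\Delta_a.$$

Sum this along the remaining times $t=\tau-S_{n-1}$, $n\le N$. Wald's identity gives

$$\Big|r^*\phi(\tau)-r^*\mathbb E\phi(\tau-S_N)-r^*\sum_a\mu_a\mathbb E N_a\Big|\le\eta G_\pi(\tau).$$

**(3) Rewards.** The first $N$ pulls earn $r^*\sum_a\mu_a\mathbb E N_a-G_\pi(\tau)$ in expectation. The last of them earns at most $R_{max}$ in expectation, because a reward is independent of its task's completion time. Hence every policy satisfies

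$$r^*\phi(\tau)-(1+\eta)G_\pi-4r^*h-R_{max}\le\mathbb E[Rew_\pi(\tau)]\le r^*\phi(\tau)-(1-\eta)G_\pi.$$

Always playing $a^*$ has $G_\pi=0$. The optimal reward therefore lies between $r^*\phi(\tau)-4r^*h-R_{max}$ and $r^*\phi(\tau)$. Subtracting proves the proposition. □

## B PROOF OF THEOREM 6.1

Uniqueness is used only at the end. Give each block its own iid sequence of completion times. Give each arm an iid sequence of rewards, read when its tasks complete. By independence, this produces the correct law. In the analysis, the history includes the uncensored times of past pulls.

A *failure* occurs if any of the following happens:

- The pilot puts a time with $F(b)<1/4$ in a long block, or one with $F(b)>3/4$ in a short block.
- After a block update, (3) is violated for $(e_t)$ or $(f_s)$.
- After a reward update, (4) is violated.

**Lemma B.1.** *Let $h_0=\max_ah_a(1/2)$. Pulls made after a failure contribute at most $18r^*(1+h_0)$ to the gap regret.*

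*Proof.* By monotonicity, each arm's pilot needs to be checked at only two times: the largest with $F<1/4$ and the smallest with $F>3/4$. Hoeffding's inequality bounds the total pilot failure probability by $2/\tau$. Given the pilot, Lemmas 5.1 and 5.3 bound the probability of the other failures by

$$W\sum_{n\ge1}8(n+1)e^{-\ell_n}+K\sum_{s\ge1}e^{-\ell_s}\le7/\tau.$$

By Lemma 2.4(a), $\Delta_a\le2r^*\mathbb E[U_a\wedge h_0]$. The first $N$ durations, truncated at $h_0$, sum to at most $\tau+h_0$. Given the history at the first failure, Wald's identity thus bounds the remaining loss by $2r^*(\tau+h_0)$. Multiply by $9/\tau$. □

From now on, consider pulls chosen after the pilot and before any failure. A maximizer $b^\circ$ of $\theta$ in a block always passes the elimination test, because $\overline\theta(b^\circ)\ge\theta(b^\circ)\ge\underline\theta(t)$. Hence $B_\beta\ge b^\circ$ and $\Theta_\beta\ge\theta(b^\circ)$. Comparing with a block that contains an optimal action, the selected block satisfies

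$$\overline m_k\Theta_\beta\ge r^*,\qquad\text{and so}\qquad\Theta_\beta\ge r^*/R_{max}. \tag{6}$$

**Lemma B.2.** *Consider a block with $n\ge1$ pulls, current interrupt time $b$ and index $\Theta$. Let $\alpha=4\ell_n/n$ and $x\le1/90$. Suppose that $\alpha\le x\mu(b)/h_b(x)$, and that $\alpha\le x^2\Theta\mu(t)$ for all $t\le b$ in the block. Then*

$$\theta(b)\ge(1-45x)\Theta.$$

*Proof.* Proposition 5.4(a) shows that $\Theta$ is finite. For $t\le b$ in the block we have $F(t)\le\Theta\mu(t)$, so (3) gives

$$2w(e_t)\le(2x+8x^2)\Theta\mu(t)\le3x\Theta\mu(t).$$

With Proposition 5.4(a), this yields $(1-12x)\overline\theta(t)\le\theta(t)+3x\Theta$. Therefore

$$\theta(t)\ge\overline\theta(t)-15x\Theta. \tag{7}$$

Maximizing over $t$ gives $\theta(b^\circ)\ge(1-15x)\Theta$.

Suppose first that $\mu(b^\circ)>(1-2x)\mu(b)$. Since $F(b)\ge F(b^\circ)$, we get $\theta(b)\ge(1-2x)\theta(b^\circ)\ge(1-17x)\Theta$.

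Otherwise $b^\circ<b$, and Proposition 5.4(b) gives

$$\underline\theta(b^\circ)\ge\frac{\theta(b^\circ)-3x\Theta}{1+12x}\ge(1-30x)\Theta.$$

The time $b$ passed the latest elimination test, so $\overline\theta(b)\ge\underline\theta(b^\circ)$. Applying (7) at $b$ finishes the proof. □

For a block $\beta$ of arm $k$ and a class $i$ that occurs in it, define

$$A_{\beta,i}=\frac{8h_{t_{k,i}}(x_i)}{x_i\,\mu(t_{k,i})}+\mathbb I\{\beta\text{ is short}\}\,\frac{R_{max}}{x_i^2\,r^*\mu(\min\beta)}.$$

Call a pull $a=(k,b)$ of class $i$ *mature* if its block has had $n\ge4\ell_nA_{\beta,i}$ earlier pulls. Equivalently, $\alpha\le1/A_{\beta,i}$.

A mature pull meets both conditions of Lemma B.2 with $x=x_i$:

- The first follows from $b\le t_{k,i}$ and Lemma 2.4(b).
- In a short block, the second follows from (6).
- In a long block, Lemma 2.4(c) gives $\alpha\le x_i^2/4\le x_i^2F(t)\le x_i^2\Theta_\beta\mu(t)$.

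Since $45x_i<\varepsilon_a/2$, every mature pull satisfies

$$\theta_k(b)\ge(1-\varepsilon_a/2)\,\Theta_\beta. \tag{8}$$

If the pilot did not fail, then $W\le H$. All confidence parameters used are then at most $\bar\ell=\lceil\log(H\tau(N+1)^3)\rceil$. By (2) and Jensen's inequality,

$$\mathbb E\bar\ell\le c\log(H\tau/\mu_0).$$

**Lemma B.3.** *The immature suboptimal pulls of arm $k$ contribute at most $c\,(\Psi_k+H_kR_{max}/\varepsilon_k)\,\mathbb E\bar\ell$.*

*Proof.* Every pull of a block increases its sample count, and $A_{\beta,i}\ge1$. So block $\beta$ has at most $5\bar\ell A_{\beta,i}$ immature pulls of class $i$. Let $b_{\beta,i}$ be its longest time of that class. Each such pull has $\Delta_a\le180x_ir^*\mu(b_{\beta,i})$.

In a short block, concavity gives $\mu(b_{\beta,i})\le2\mu(\min\beta)$. The loss for the pair $(\beta,i)$ is therefore at most

$$900\,\bar\ell\,\Big[8r^*h_{t_{k,i}}(x_i)\frac{\mu(b_{\beta,i})}{\mu(t_{k,i})}+\mathbb I\{\beta\text{ is short}\}\frac{2R_{max}}{x_i}\Big].$$

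For fixed $i$, the times $b_{\beta,i}$ of the short blocks lie in distinct dyadic intervals. Their sum is at most three times their maximum $\tilde b$. Since $F(\tilde b)\le3/4$, we have $\tilde b\le4\mu(\tilde b)\le4\mu(t_{k,i})$. Including the long block,

$$\sum_\beta\mu(b_{\beta,i})\le13\mu(t_{k,i}).$$

There are at most $H_k$ short blocks, and $\sum_i1/x_i\le360/\varepsilon_k$. Summing over $\beta$ and $i$ proves the lemma. □

**Lemma B.4.** *An arm containing an optimal action has no mature pulls. The mature pulls of any other arm contribute at most $c\,(R_{max}+(32u/g_k)^{1/\gamma})\,\mathbb E\bar\ell$.*

*Proof.* Suppose arm $k$ contains an optimal action. Its blocks share the factor $\overline m_k>0$, so a selected block has $\Theta_\beta\ge r^*/m_k$. Then (8) gives $r_a\ge(1-\varepsilon_a/2)r^*$, which is impossible for $\varepsilon_a>0$.

For any other arm, (6) and (8) give $(\overline m_k-m_k)\theta_k(b)\ge\varepsilon_ar^*/2$. Thus $F_k(b)>0$ and

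$$g_k\le\Delta_a/F_k(b)\le2(\overline m_k-m_k).$$

Charge each mature pull $\Delta_a/F_k(b)$ if it completes, and zero otherwise. Maturity and the absence of an earlier failure are determined before the pull. By Wald's identity, the expected total charge equals the contribution to be bounded.

Each completion increases the reward count $s$, so there is at most one positive charge for each $s$. Group the values of $s$ by $j=\lfloor s/(8\bar\ell)\rfloor$, which is at most the group size used in $\overline m_k$. Each $j$ corresponds to $8\bar\ell$ values of $s$.

For $j=0$, a charge is at most $2R_{max}$. For $j\ge1$, (4) shows that it is at most $4\rho_j$, and that it can be positive only if $4\rho_j\ge g_k$. The latter means $j\le j_0=(4\rho_1/g_k)^{(1+\gamma)/\gamma}$. An integral comparison gives

$$\sum_{1\le j\le j_0}4\rho_j\le4\rho_1(1+\gamma)\,j_0^{1/(1+\gamma)}\le8\,(32u/g_k)^{1/\gamma}.$$

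Multiplying by $8\bar\ell$ and taking expectations proves the lemma. □

The pilot costs at most $\lceil8\log(K\tau)\rceil\sum_k\Psi_k$, because $\Delta_{(k,b_L)}\le\Psi_k$ by Lemma 2.4(c). Adding Lemmas B.1, B.3 and B.4 gives

$$G(\tau)\le c\,\Gamma\log(H\tau/\mu_0)+18r^*(1+h_0). \tag{9}$$

Now assume uniqueness and apply Proposition 4.1 with $\eta=1$. Its parameter $h$ satisfies $h_0\le h\le h_*+\sum_k\Psi_k/r^*$, by the monotonicity in Lemma 2.4(b) and (c). This proves Theorem 6.1. □

**Proof of Proposition 6.4.** Give each block an iid sequence of pairs. The new family $(e_t)$ is monotone, $Pe_t^2\le F(t)$, and $F$ is nondecreasing. Hence Lemmas B.1 and B.2 and inequality (6) hold with the same proofs.

Treat every block as short in the definition of $A_{\beta,i}$. Then (8) holds for mature pulls. Since $\Theta_\beta\ge r^*$ and $r_a=\theta_k(b)$, there are no such pulls.

In Lemma B.3, the inequality $\mu(b_{\beta,i})\le2\mu(\min\beta)$ now holds in every block. Replace the number of short blocks by $J$, and the bound $13\mu(t_{k,i})$ by $J\mu(t_{k,i})$. This gives (9) with the stated $\Gamma$ and $H$.

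Proposition 4.1 used independence only to bound the last reward, which is now at most 1. The conclusion follows as above. □

## C PROOF OF THEOREM 6.3

The first assertion follows from Proposition 4.1 by letting $\tau\to\infty$ and then $\eta\to0$. The other parts use the standard change of measure.

**Lemma C.1.** *Change the law of arm $k$ within Assumption 1 so that $a^*$ keeps its feedback law and becomes suboptimal. Let $I_b$ be the Kullback–Leibler divergence from the original to the new feedback law of $(k,b)$, and suppose all $I_b$ are finite. Then, under the original instance,*

$$\sum_bI_b\,\mathbb E N_{(k,b)}\ge(1-o(1))\log\tau.$$

*Proof.* Let $E$ be the event that the pulls of $a^*$ among the first $N$ take total time at least $\tau/2$. On its complement, the other actions take more than $\tau/2$. Markov's inequality, Wald's identity and uniform goodness give $\mathbb P(E)\to1$. Under the new instance, they give $\mathbb P'(E)=o(\tau^{\delta-1})$ for every $\delta>0$.

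Since $\mathbb E N<\infty$, the expected log-likelihood ratio of the stopped history is $\sum_bI_b\mathbb E N_{(k,b)}$. By data processing, as in [11, Lemma 1], this is at least $\mathbb P(E)\log(1/\mathbb P'(E))-\log2$. □

Write $\varepsilon=\varepsilon_k$ and $m=m_k$.

**(a) Time scales.** Let $X\sim Exp(\lambda)$. Then $m\lambda=(1-\varepsilon)r^*$ and $\Delta_{(k,b)}=\varepsilon r^*\mu(b)$ for every $b$.

Choose one $t\in\mathcal B$ with $F(t)\le3/4$ from each of the $H_k$ dyadic intervals. Keep those whose interval index has the more frequent parity. At least $H_k/2$ remain, and their windows $(t/2,t]$ are disjoint.

For each remaining $t$, form an alternative by multiplying the hazard rate on $(t/2,t]$ by $1+32\varepsilon\le2$. Since $\lambda t\le\log4$, the new probability of surviving to $t$ is at least $1/8$. The expected time in the window is thus at least $t/16$, out of a total of at most $t$. A completion probability equals the expected integrated hazard, so the new throughput at $t$ is at least $\lambda(1+2\varepsilon)$. The new reward rate exceeds $r^*$.

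The divergence for this alternative is

$$I_b^{(t)}=\lambda\big(32\varepsilon-\log(1+32\varepsilon)\big)\int_{(t/2,t]\cap(0,b]}e^{-\lambda s}\,ds.$$

Because the windows are disjoint,

$$\sum_tI_b^{(t)}\le512\lambda\varepsilon^2\mu(b)\le512\,\varepsilon\,\Delta_{(k,b)}/m.$$

Summing Lemma C.1 over the alternatives gives $512\,\varepsilon C_k/m\ge H_k/2$.

**(b) Tails.** Put $x=5\varepsilon$, $Z=X\wedge b^\circ$, $\mu^\circ=\mathbb E Z$ and $Y=(Z\wedge h)/(2h)$. The hypothesis is $\mu^\circ\le xh/2$. Reweight the law of $X$ by the density $q=1+\mathbb E Y-Y\ge1/2$.

This density is nonincreasing in $X$, so $F(b^\circ)$ does not decrease. By Lemma 2.4(a), the mean of $Z$ decreases by

$$\mathrm{Cov}(Z,Y)\ge\frac{xh\mu^\circ-(\mu^\circ)^2}{2h}\ge\frac{x\mu^\circ}{4}.$$

The new rate at $b^\circ$ is at least $(1-\varepsilon)r^*/(1-5\varepsilon/4)>r^*$.

Let $q_b\ge1/2$ be the conditional mean of $q$ given the feedback at $b$. Bounding the divergence by the chi-square divergence, and using Lemma 2.4(a),

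$$I_b\le2\,\mathbb E(q_b-1)^2\le2\,\mathbb E Y^2\le x\mu^\circ/h.$$

We claim that $I_b\le2x\mu(b)/h$ for every $b\in\mathcal B$. The choice of $b^\circ$ gives $\mu(b)\ge F(b)\mu^\circ$. The claim is therefore immediate if $b\ge b^\circ$ or $F(b)\ge1/2$.

In the remaining case, $b\le2\mu(b)\le2\mu^\circ$, so $|q-1|\le\mu^\circ/h$ on $\{X\le b\}$. Since $\mathbb E q_b=1$, on $\{X>b\}$ we have $|q_b-1|\le\frac{F(b)}{1-F(b)}\cdot\frac{\mu^\circ}{h}$. Hence

$$I_b\le4F(b)(\mu^\circ/h)^2\le2x\mu(b)/h,$$

which proves the claim. As $\Delta_{(k,b)}\ge\varepsilon r^*\mu(b)$, Lemma C.1 gives $C_k\ge\varepsilon r^*h/(2x)=r^*h/10$.

**(c) Rewards.** We use the rare-reward construction of [4]. Raise the Bernoulli parameter from $p=g_k/M\le1/6$ to $3p$. Both reward laws have centered $(1+\gamma)$-moment at most $6pM^{1+\gamma}=u$. The new mean is $m+2g_k\le R_{max}$, so the arm now has a rate above $r^*$.

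A reward is seen only on completion. The chi-square bound therefore gives

$$I_b\le F(b)\,\frac{(2p)^2}{3p(1-3p)}\le3pF(b).$$

Since $\Delta_{(k,b)}\ge g_kF(b)$, Lemma C.1 gives $C_k\ge M/3$.

**(d) The optimal arm.** Let $k=k^*$, and let $b'$ be the next interrupt time after $b^*$. Uniqueness implies $F(b^*)<1$. Keep the law of $X$ on $(0,b^*]$. Given $X>b^*$, replace $X$ by $b^*+\delta$ with probability $1-\delta$.

As $\delta\to0$, the new rate at $b'$ tends to $m/\mu(b^*)>r^*$. Fix a sufficiently small $\delta$. Then $I_b=0$ for $b\le b^*$, and $I_b\le\log(1/\delta)$ for $b>b^*$. Lemma C.1 forces $\Omega(\log\tau)$ expected pulls with $b>b^*$, each of which has a positive loss. □

## REFERENCES

[1] S. Asmussen. 2003. *Applied Probability and Queues* (2nd ed.). Springer.

[2] J.-Y. Audibert, R. Munos, and C. Szepesvári. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410, 1876–1902.

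[3] B. von Bahr and C.-G. Esseen. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

[4] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory* 59, 7711–7717.

[5] S. Cayci, A. Eryilmaz, and R. Srikant. 2019. Learning to control renewal processes with bandit feedback. *Proc. ACM Meas. Anal. Comput. Syst.* 3, 2, Article 43.

[6] S. Cayci, A. Eryilmaz, and R. Srikant. 2020. Budget-constrained bandits over general cost and reward distributions. In *AISTATS*.

[7] S. Cayci, A. Eryilmaz, and R. Srikant. 2020. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081.

[8] R. Combes, S. Magureanu, and A. Proutiere. 2017. Minimal exploration in structured stochastic bandits. arXiv:1711.00400.

[9] T. N. Do and H. D. Nguyen. 2026. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.

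[10] J. Honda and A. Takemura. 2015. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research* 16, 3721–3756.

[11] E. Kaufmann, O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17, 1–42.

[12] M. Luby, A. Sinclair, and D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 173–180.

[13] A. Ramdas. 2026. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

[14] H. Zhao and W. Chen. 2019. Stochastic one-sided full-information bandit. arXiv:1906.08656.
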